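# Compressed Sensing MAP Estimators with Exactly k Steps of Replica Symmetry Breaking via Small Perturbations of the LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

The replica method describes a maximum a posteriori (MAP) estimator through an ansatz with some number of steps of replica symmetry breaking (RSB). Tesfamicael, Godana and Barzideh worked with zero steps and one step, and proposed that one is enough. We show that every finite number of steps is both necessary and sufficient for some MAP estimator. The setting is a Gaussian measurement matrix with any fixed ratio $M/N<1$, Gaussian noise of positive variance, and any i.i.d. signal of finite variance. For each $k\ge1$ we add $k$ cosines to the LASSO penalty. When the regularization parameter is small and the wavelengths are short enough, the limiting energy equals the $k$-step variational value and strictly exceeds the $(k-1)$-step value. The perturbation can be made arbitrarily small in $C^2$.

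## 1 Introduction

*Is one step of replica symmetry breaking always enough for a MAP estimator? Is it ever exactly what is needed?* We answer both questions for the compressed sensing (CS) model

$$\mathbf y=\mathbf A\mathbf x^0+\sigma_0\mathbf w, \tag{1.1}$$

in which $\mathbf x^0\in\mathbb R^N$ is estimated from $M<N$ measurements by least squares with a separable penalty.

Rangan, Fletcher and Goyal [2] analyzed these estimators under the replica symmetric (RS) ansatz. For Gaussian matrices this ansatz has been justified for the LASSO [3] and for broad classes of convex penalties [4]. Tesfamicael, Godana and Barzideh [1] applied the one-step (1RSB) ansatz to the LASSO and the zero-norm estimator, and took the position that one step suffices for MAP estimation.

Bereyhi, Müller and Schulz-Baldes [5] later derived the equations for any number of steps. Barbier et al. [6] reported a stable 1RSB saddle point for the noiseless zero-norm problem. These RSB calculations are not rigorous. We know of no separable penalty for which a finite nonzero number of steps has been proved to be the correct one when $M$ is proportional to $N$.

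More is known for spin glasses. The Sherrington–Kirkpatrick model needs infinitely many steps at zero temperature [7], and some spherical models need exactly two [8]. Aronow and Lopatto [9] construct mixed $p$-spin models of arbitrary finite depth. The last two results rely on the choice of many-body interactions. In (1.1) the interaction is a fixed quadratic form, and only a deterministic function of one variable is free.

Our main result, Proposition 4, shows that this freedom is enough. For Gaussian matrices, noisy measurements and a small regularization parameter, **the LASSO penalty plus $k$ suitably chosen small cosines has exactly $k$ steps of RSB**. The case $k=1$ gives an estimator for which 1RSB is exact and RS is wrong. The case $k=2$ refutes the sufficiency of 1RSB. As in [7, 8], the number of steps refers to the optimizer of a variational formula for the true limiting energy.

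That formula, Proposition 1, is a tool here. It is related to recent Parisi-type formulas for non-convex, Hopfield and orthogonally invariant models [10–12]. We prove it by Guerra's interpolation [13] and the Aizenman–Sims–Starr scheme [14], using Panchenko's theory [15]. Its martingale form follows ideas of [17, 18]. Pinning by a weak periodic potential comes from the physics of elastic media [19]. The idea of producing one step per length scale appears in Fyodorov and Bouchaud [20] for Gaussian landscapes.

Section 2 defines the estimators. Section 3 states the results, Section 4 gives an example, and Section 5 concludes. The proofs are in the appendices.

## 2 Bayesian Framework for the Estimators

### 2.1 The measurement model

Fix $\delta\in(0,1)$ and $\sigma_0>0$, and let $M=\lfloor\delta N\rfloor$. The entries of $\mathbf A$ are i.i.d. $\mathcal N(0,1/M)$, and $\mathbf w\sim\mathcal N(0,\mathbf I)$. The entries of $\mathbf x^0$ are i.i.d. copies of a variable $x^0$ with finite second moment. The three objects are independent. These assumptions hold throughout.

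### 2.2 MAP estimation

A postulated prior proportional to $e^{-\beta f}$ and a postulated noise variance $\gamma/\beta$ give a posterior proportional to $e^{-\beta\mathcal H}$, where

$$\mathcal H(\mathbf x)=\frac1{2\gamma}\|\mathbf y-\mathbf A\mathbf x\|^2+\sum_{i=1}^Nf(x_i). \tag{2.1}$$

A MAP estimate $\hat{\mathbf x}$ is any minimizer of $\mathcal H$. The energy per component is $\mathcal E_N=\mathcal H(\hat{\mathbf x})/N$. We consider

$$f(x)=|x|+g(x),$$

where $g\ge0$ and $g,g',g''$ are bounded and continuous. The LASSO is the case $g=0$.

## 3 A Rigorous Statistical Physics Analysis

Let $Q>0$ be a candidate value of the mean square error, and put $T=\sigma_0^2+Q/\delta$. An *order parameter* is a function on $[0,T)$ of the form

$$c(t)=\frac1{\gamma+\chi(t)},\qquad \chi(t)=b+\int_{[0,T)}\bigl(T-\max(t,s)\bigr)\,\nu(ds), \tag{3.1}$$

where $b\ge0$ and $\nu$ is a nonnegative measure with $\chi(0)<\infty$. Equivalently, $\chi$ is nonnegative, nonincreasing and concave. The usual ansatzes are:

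1. **RS:** $\nu=0$.
2. **$j$RSB:** $\nu$ is a sum of at most $j$ atoms.

The 1RSB variables $(b_1,p_1,q_1,\mu_1)$ of [1] correspond to $Q=q_1+p_1$, $b=b_1/\delta$, and one atom of mass $\mu_1$ at $\sigma_0^2+q_1/\delta$. With the R-transform $R(z)=1/(1-z/\delta)$, the extreme values of $c$ are then $\gamma^{-1}R(-b_1/\gamma)$ and $\gamma^{-1}R(-(b_1+\mu_1p_1)/\gamma)$. We keep this ansatz but derive the energy independently of the expressions printed in [1].

Let $B$ be a Brownian motion independent of $x^0$, and let $\mathcal F_t$ be generated by $x^0$ and $(B_s)_{s\le t}$. For $X\in L^2(\mathcal F_T)$ write

$$X_t=\mathbb E[X\mid\mathcal F_t]=X_0+\int_0^tY_s\,dB_s .$$

For $\theta\in\mathbb R$ define

$$
\begin{aligned}
J(Q,c,\theta;X)={}&\mathbb Ef(X)+\frac\theta2\bigl(\mathbb E(X-x^0)^2-Q\bigr)+\frac{c(0)}2\bigl(\delta\sigma_0^2+\mathbb E(X_0-x^0)^2\bigr)\\
&+\frac12\int_0^T\Bigl[c(t)\bigl(\mathbb E(1-Y_t)^2-1+\delta\bigr)-\delta\gamma c(t)^2\Bigr]dt ,
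\end{aligned}\tag{3.2}
$$

and

$$P(Q,c,\theta)=\inf_XJ(Q,c,\theta;X),\qquad e_j(Q)=\sup_{c\ j\mathrm{RSB},\ \theta}P(Q,c,\theta),\qquad E_j=\inf_{Q>0}e_j(Q).$$

The index $j=0$ means RS, and $j=\infty$ means that $\nu$ is unrestricted. Thus $E_0\le E_1\le\dots\le E_\infty$.

**Proposition 1.** *For every $\gamma>0$, $\mathcal E_N\to E_\infty$ in probability. For every $Q>0$, the minimum of $\mathcal H/N$ over $\|\mathbf x-\mathbf x^0\|^2=NQ$ is at least $e_\infty(Q)-o_{\mathbb P}(1)$.*

*Proof.* See Appendix B.

### 3.1 The LASSO with the RS ansatz

Let $\operatorname{soft}(x,a)=\operatorname{sign}(x)(|x|-a)_+$, and let $Z$ be standard Gaussian and independent of $x^0$. The RS equations of the LASSO, in the unknowns $\tau,c_*>0$, are

$$
\begin{gathered}
X^*=\operatorname{soft}(x^0+\tau Z,1/c_*),\qquad Q_*=\mathbb E(X^*-x^0)^2,\qquad \rho_*=\mathbb P(X^*\ne0),\\
\tau^2=\sigma_0^2+Q_*/\delta,\qquad \varepsilon:=\gamma c_*=1-\rho_*/\delta .
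\end{gathered}\tag{3.3}
$$

The number $\varepsilon$ is the stability margin of the RS solution. We need the following stable form of the known replica symmetry of the LASSO [3].

**Proposition 2.** *Equations (3.3) have a solution for every $\gamma>0$. All solutions are bounded uniformly in $\gamma$, so $\varepsilon=O(\gamma)$. Fix a sufficiently small $\gamma$ and a solution. There is a strictly convex function $\psi$ on $(0,\infty)$, with minimum $e_*$ at $\tau$, such that the following hold.*

*(a) $e_0(Q)\ge\psi(\sqrt T)$ for all $Q$, and $e_\infty(Q_*)\le e_*+\|g\|_\infty$.*

*(b) Let $I=\{Q:\psi(\sqrt T)\le e_*+\|g\|_\infty\}$. As $\|g\|_\infty\to0$, uniformly over $Q\in I$ and $(c,\theta)$ with $P(Q,c,\theta)\ge e_*$,*

$$Q\to Q_*,\qquad\theta\to0,\qquad c(0)\to c_*,\qquad\int_0^T(c-c_*)^2dt\to0 .$$

*Proof.* See Appendix C.

### 3.2 The perturbed LASSO with the kRSB ansatz

Proposition 2 leaves $c$ free in a short interval before $T$. We will create $k$ steps there. For $a_j>0$ and distinct $\omega_j>0$, put

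$$G(x)=\sum_{j=1}^k\frac{\sqrt{2a_j}}{\omega_j^2}(1-\cos\omega_jx),\qquad g(x)=c_*\sqrt\varepsilon\,\ell^2\,G(x/\ell). \tag{3.4}$$

For $0<\ell\le1$ we have $\|g\|_{C^2}=O(\sqrt\gamma)$. The rescaled order parameter $\varphi(D)=c_*/c(T-\ell^2D)$ will be governed by

$$\xi(D)=\sum_{j=1}^ka_je^{-\omega_j^2D},\qquad\Lambda(\varphi)=\frac2{\varphi^3}-\frac1{\varphi^2}.$$

For $\varrho>0$, call $(\varphi,W)$ a *$\varrho$-solution* if the following hold for some $\bar D\ge1/\varrho$.

1. $\varphi$ is nondecreasing and concave on $(0,\infty)$, with $\varphi(0+)>0$. On $[\bar D,\infty)$ it is a constant within $\varrho$ of $1$.
2. $W\in C^{1,1}[0,\bar D]$, and $|W''-\Lambda(\varphi)+\xi|\le\varrho$ almost everywhere.
3. $W(0)=0$ and $W'(0)\ge0$. If $\varphi(0+)>\varrho$, then $W'(0)=0$.
4. $W\ge0$, and $W=0$ on the support of the measure $\varphi''$.

**Proposition 3.** *For every $k\ge1$ there are $(a_j,\omega_j)_{j\le k}$ and $\varrho>0$ such that, in every $\varrho$-solution, $\varphi$ is piecewise linear with exactly $k$ kinks.*

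*Proof.* See Appendix D.

**Proposition 4 (main result).** *Assume the model of Section 2.1. Let $k\ge1$, and let $g$ be given by (3.4) with the constants of Proposition 3. There is $\gamma_0>0$ such that for each $\gamma\in(0,\gamma_0)$ and all sufficiently small $\ell>0$,*

$$\mathcal E_N\to E_k\ \text{ in probability},\qquad E_{k-1}<E_k=E_\infty .$$

*Moreover, the distance from $\|\hat{\mathbf x}-\mathbf x^0\|^2/N$ to the interval $I$ of Proposition 2 tends to zero in probability. For every $Q\in I$, the supremum defining $e_\infty(Q)$ is attained, and at every maximizer $\nu$ consists of exactly $k$ atoms.*

*Proof.* See Appendix E.

## 4 Particular Example: Bernoulli–Gaussian Signals

Take the signal of [1], which is $\mathcal N(0,1)$ with probability $0.1$ and zero otherwise. Proposition 4 applies at every $\delta<1$ and every $\sigma_0>0$.

For $k=1$ the constants can be written down. Let $\varphi(D)=\min\{(1+D)/2,\,1\}$. Choose $a,\omega$ so that $\xi$ and $\Lambda(\varphi)$ have the same mass and first moment on $[0,1]$:

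$$\int_0^1ae^{-\omega^2D}dD=4,\qquad\int_0^1D\,ae^{-\omega^2D}dD=4(1-\log2).$$

This gives $a\approx11.10$ and $\omega\approx1.60$. On $(0,1]$ we have $(\log\Lambda)''=3\varphi^{-2}-(2-\varphi)^{-2}>0$. Hence $\Lambda(\varphi)-\xi$ has the sign pattern $+,-,+$ on $[0,1]$, as required in Appendix D. So for small $\gamma$, and then small $\ell$, the penalty

$$f(x)=|x|+\frac{\sqrt{2a}}{\omega^2}\,c_*\sqrt\varepsilon\,\ell^2\bigl(1-\cos(\omega x/\ell)\bigr)$$

satisfies $E_0<E_1=\lim\mathcal E_N$. For the same signal, the two-cosine penalty of Proposition 4 satisfies $E_1<E_2=\lim\mathcal E_N$.

## 5 Conclusion

For noisy Gaussian measurements and weak regularization, every finite level of the RSB hierarchy is the exact one for some penalty close to the LASSO. The 1RSB ansatz of [1] is therefore exact for some non-convex estimators, and no fixed number of steps covers all of them.

The gap $E_k-E_{k-1}$ in our examples is small, being at most $\|g\|_\infty$. We have not treated the zero-norm penalty or non-Gaussian matrices.

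## Appendix A: Definitions and Standard Tools

Write $\mathbf u=\mathbf x-\mathbf x^0$. In Appendices A and B the entries of $\mathbf A$ have variance $1/(\delta N)$. On $\|\mathbf u\|^2\le CN$ this changes $\mathcal H$ by $O(1)$ in expectation. Each row gives a Gaussian residual $r_i(\mathbf u)=\sigma_0w_i-(\mathbf A\mathbf u)_i$ with covariance

$$t_{12}=\sigma_0^2+R_{12}/\delta,\qquad R_{12}=\mathbf u^1\cdot\mathbf u^2/N .$$

Thus $R_{12}=q(t_{12})$, where $q(t)=\delta(t-\sigma_0^2)$. Brackets $\langle\cdot\rangle$ denote Gibbs averages.

### A.1 Ruelle cascades

We use the following facts ([15, Chapters 2 and 4], [16, Chapter 14]). Let $\zeta$ be a finitely supported law on $[0,T]$, and put $m(t)=\beta\zeta([0,t])$. Take the Ruelle cascade with overlap law $\zeta$, carrying a Gaussian field $h$ of covariance $p(t_{12})$ and variance $p(T)$. Here $p$ is nondecreasing with $p(0)=0$. If $\zeta(\{T\})=0$, the missing variance is integrated out at each leaf.

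- We have $\beta^{-1}\mathbb E\log\langle e^{\beta\Psi(h)}\rangle=\Phi(0,0)$, where $\Phi(T,\cdot)=\Psi$ and $\partial_t\Phi+\frac{p'}2(\Phi''+m\Phi'^2)=0$. This value is additive over independent fields.
- Given the variables common to all leaves, the logarithm fluctuates by $O(1)$ in $L^1$, with a constant depending only on $\zeta$.
- Reweighting by a function of the fields preserves the overlap law. Under the weight $e^{\beta\Psi}$, the field along a sampled leaf follows $dh=mp'\Phi'dt+\sqrt{p'}dB$. Two leaves share this path up to their overlap and then continue independently.

For convex Lipschitz $\Psi$, the control formula of [17] gives

$$\Phi(0,0)=\sup_{v\text{ adapted}}\mathbb E\Bigl[\Psi\Bigl(\int\sqrt{p'}\,dB+\int mp'v\,dt\Bigr)-\frac12\int mp'v^2dt\Bigr]. \tag{A.1}$$

### A.2 Ghirlanda–Guerra perturbation

Add $N^{3/8}\sum_{n\ge1}2^{-n}\alpha_nG_n(\mathbf u)$ to the Gibbs exponent. The $G_n$ are independent centered Gaussian fields with covariance $(t_{12}/\sqrt{t_{11}t_{22}})^n$, and the $\alpha_n$ are uniform on $[1,2]$. This changes the mean log partition function by $o(N)$.

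If $\mathbb E|\log\mathcal Z-\mathbb E\log\mathcal Z|\le C\sqrt N$, then the errors in the Ghirlanda–Guerra identities, averaged over $(\alpha_n)$, vanish at a rate depending only on $C$ [15, Section 3.2]. That proof uses only that the normalized configurations are unit vectors.

A limiting Gram array with constant diagonal that satisfies these identities is nonnegative. It is determined by the law $\zeta$ of one overlap, and it is the limit of the cascade arrays of any finitely supported $\zeta_n\to\zeta$ [15, Chapter 2].

The concentration bound holds in all the models below, because $\|\mathbf u\|^2\le CN$. Use the Poincaré inequality for the Gaussian variables, the Efron–Stein inequality for $\mathbf x^0$, and A.1 for the cascade. By Jensen's inequality one row changes the mean by $O(1)$. The number of rows may therefore be Poisson, at a cost of $O(\sqrt N)$.

For a weight $\mathcal W$ built from fresh Gaussian fields, $\mathbb E\langle\mathcal W\rangle^n$ is the average of a continuous function of their covariance array on $n$ replicas. By truncation and polynomial approximation, $\mathbb E\log\langle\mathcal W\rangle$ and reweighted averages converge with this array, provided they are uniformly integrable [15, Section 1.3].

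## Appendix B: Proof of Proposition 1

### B.1 Two cascade computations

To a law $\zeta$ on $[0,T]$ associate

$$\chi(t)=\int_t^Tm,\qquad c=\frac1{\gamma+\chi},\qquad p(t)=\int_0^tc^2 .$$

Then $c'=mc^2=mp'$ and $c(T)=1/\gamma$. In this subsection $\zeta$ is finitely supported.

*One row.* The field has covariance $t_{12}$, and $\Psi(r)=-r^2/2\gamma$. The solution is $\Phi(t,r)=-c(t)r^2/2-\frac12\int_t^Tc$, so a row contributes

$$-\frac12\int_0^Tc\,dt. \tag{B.1}$$

After reweighting, $dr=-mcr\,dt+dB$, that is, $d(cr)=c\,dB$. Hence

$$\mathbb E[r^1r^2/\gamma^2\mid t_{12}]=p(t_{12}),\qquad\mathbb E(r^1)^2/\gamma^2=p(T). \tag{B.2}$$

*One coordinate.* Let $\mathcal A\subset\mathbb R$ be compact, let $\lambda=\gamma^{-1}+\theta$, and put

$$\Psi(h)=\max_{u\in\mathcal A}\{hu-\lambda u^2/2-f(x^0+u)\}.$$

Let $\Phi_{\mathcal A}$ be the cascade value for covariance $p$, averaged over $x^0$. In (A.1), write $\Psi$ as a maximum over $\mathcal A$-valued variables $U=X-x^0$. For fixed $U$ the best control is $v_t=U_t:=\mathbb E[U\mid\mathcal F_t]$. Therefore

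$$\Phi_{\mathcal A}=\sup_U\Bigl\{\int c\,\mathbb EY_t\,dt-\frac\lambda2\mathbb EU^2-\mathbb Ef(X)+\frac12\int\mathbb EU_t^2\,dc\Bigr\}.$$

Integration by parts gives

$$\int\mathbb EU_t^2\,dc=\gamma^{-1}\mathbb EU^2-c(0)\mathbb EU_0^2-\int c\,\mathbb EY_t^2\,dt,$$

$$K:=\delta\int c\,dt+\int m\,d(pq)=\frac Q\gamma+\delta\sigma_0^2c(0)+\delta\int(c-\gamma c^2)\,dt .$$

Let $P_{\mathcal A}\ge P$ be the infimum of $J$ subject to $X-x^0\in\mathcal A$. The last three displays show that

$$P_{\mathcal A}(Q,c,\theta)=-\Phi_{\mathcal A}-\lambda Q/2+K/2 . \tag{B.3}$$

### B.2 Lower bound on the energy

Fix $Q$, $\theta$ and an order parameter with $b=0$ and finitely many atoms. Put $m(t)=\nu([0,t])$, and take $\beta>\max m$. Define $\zeta$ by $\zeta([0,t])=m(t)/\beta$ for $t<T$.

Let $\Omega$ be an $\eta\sqrt N$-net of the sphere $\|\mathbf u\|^2=NQ$, with $\log|\Omega|\le C_\eta N$. Let $v_a$ be the cascade weights, and let $\mathbf h_a$ consist of $N$ independent fields of covariance $p$. With $n_s\sim\mathrm{Poisson}(s\delta N)$, define

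$$F(s)=\frac1{\beta N}\mathbb E\log\sum_{a,\ \mathbf u\in\Omega}v_a\exp\beta\Bigl[\sqrt{1-s}\,\mathbf h_a\cdot\mathbf u-\sum_{i\le n_s}\frac{r_i(\mathbf u)^2}{2\gamma}-\sum_{i\le N}f(x_i^0+u_i)\Bigr],$$

with the perturbation of A.2 included. Poisson differentiation and Gaussian integration by parts give

$$F'(s)=\frac\delta\beta\mathbb E\log\bigl\langle e^{-\beta r^2/2\gamma}\bigr\rangle-\frac\beta2\mathbb E\bigl\langle p(T)Q-p(t_{a^1a^2})R_{12}\bigr\rangle .$$

Here $r$ is a fresh row, and the leaf overlap $t_{a^1a^2}$ has law $\zeta$.

The derivative is bounded. We can therefore choose $s$ and $(\alpha_n)$, depending on $N$, so that the Ghirlanda–Guerra errors vanish and $F'$ is at least its average minus $o(1)$. Along a subsequence, the law of $t_{12}$ converges to some $\tilde\zeta$, with associated functions $\tilde\chi,\tilde c$.

Let $t(\cdot)$ and $\tilde t(\cdot)$ be the quantile functions of $\zeta$ and $\tilde\zeta$. By (B.1) and the rearrangement inequality,

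$$\limsup F'\le-\frac\delta2\int_0^T\tilde c\,dt-\frac\beta2\int_0^1\bigl[p(T)Q-p(t(v))\,q(\tilde t(v))\bigr]dv . \tag{B.4}$$

We have $\chi(t)=\beta\int_0^1(T-\max(t,t(v)))\,dv$. The convexity of $1/x$ and of the maximum gives

$$\tilde c(t)-c(t)\ge c(t)^2\bigl(\chi(t)-\tilde\chi(t)\bigr)\ge\beta c(t)^2\int_0^1\mathbf 1\{t<t(v)\}\bigl(\tilde t(v)-t(v)\bigr)dv .$$

Integrating in $t$ shows that the right side of (B.4) is largest at $\tilde\zeta=\zeta$, where it equals $-K/2$. Hence, on average over $(\alpha_n)$, $F(1)\le F(0)-K/2+o(1)$.

At $s=0$, insert the zero term $\lambda(NQ-\|\mathbf u\|^2)/2$ and maximize each coordinate over $\mathcal A=[-\sqrt{NQ},\sqrt{NQ}]$. This gives $F(0)\le\Phi_{\mathcal A}+\lambda Q/2+C_\eta/\beta+o(1)$. By (B.3),

$$\liminf_N\ \mathbb E\min_{\|\mathbf u\|^2=NQ}\mathcal H/N\ \ge\ P(Q,c,\theta)-C_\eta/\beta-C\eta .$$

Let $\beta\to\infty$ and then $\eta\to0$.

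A general $\chi$ is approximated from below by piecewise linear interpolants $\chi_n$ with $\chi_n(0)=\chi(0)$ and $\chi_n(T)=0$. Then $c_n\ge c$, and (3.2) gives $P(Q,c_n,\theta)\ge P(Q,c,\theta)-o(1)$. The constrained minimum concentrates as in A.2. This proves the second assertion of the proposition.

With probability tending to one, $\|\hat{\mathbf x}\|_1\le CN$ and $\|\mathbf A\hat{\mathbf x}\|\le C\sqrt N$. The nonzero singular values of $\mathbf A$ are bounded below. By Kashin's theorem [21], $\|\mathbf x\|\le C\|\mathbf x\|_1/\sqrt N$ on $\ker\mathbf A$. Thus $\|\hat{\mathbf x}-\mathbf x^0\|^2\le CN$. On this range the constrained minimum is Lipschitz in $\sqrt Q$, so a finite grid of values of $Q$ gives

$$\mathcal E_N\ge E_\infty-o_{\mathbb P}(1). \tag{B.5}$$

### B.3 Upper bound on the energy

Fix $Q>0$, a finite set $\mathcal A\supset\{0,2\sqrt Q\}$, a large $L$, and $\beta\ge\log|\mathcal A|$. Put $\Pi(s)=L(s-Q-\vartheta)^2$, where $\vartheta\in[0,1/L]$. Let $\mathcal Z_N$ be the perturbed partition function of $\mathcal H+N\Pi(R_{11})$ over $\mathbf u\in\mathcal A^N$, with $\mathrm{Poisson}(\delta N)$ rows.

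Let $\mathcal Z'_N$ be the same system with matrix variance $1/(\delta(N+1))$, and use its Gibbs measure. The changes in the perturbation between $\mathcal Z_N$, $\mathcal Z_N'$ and $\mathcal Z_{N+1}$ cost $O(N^{-1/4})$, by Gaussian interpolation.

Up to a deterministic term, $\log\mathcal Z_N'$ is convex in $\vartheta$, with derivative $2\beta LN\langle R_{11}\rangle$. Together with the concentration of $\log\mathcal Z'_N$, this shows that $R_{11}$ concentrates on average over $\vartheta$.

The increments $\mathbb E\log\mathcal Z_{N+1}-\mathbb E\log\mathcal Z_N$ are bounded, as the weights computed below show. Choose a subsequence and parameters along which:

- the increments are asymptotically at most the lower limit of their averages over $(\alpha_n),\vartheta$;
- the Ghirlanda–Guerra errors vanish;
- $\vartheta$ converges, $R_{11}$ tends to a constant $Q'$, and the overlap array converges.

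The limiting law $\zeta$ of $t_{12}$ lives on $[\sigma_0^2,T']$, where $T'=\sigma_0^2+Q'/\delta$. Let $c,p$ be associated with it.

*Residual overlaps.* Put $\Xi_{12}=\sum_ir_i^1r_i^2/(\gamma^2\delta N)$. The Mecke formula for the Poisson collection of rows gives

$$\mathbb E\bigl\langle(\Xi_{12}-p(t_{12}))^2\bigr\rangle=\mathbb E\Bigl\langle\prod_{i=1,2}\bigl(r_i^1r_i^2/\gamma^2-p(t_{12})\bigr)\Bigr\rangle_++o(1),$$

where $\langle\cdot\rangle_+$ is reweighted by two fresh rows. The weight decreases in the sum of their squared residuals, so it lowers every moment of that sum. This gives uniform integrability, and A.2 applies.

In a cascade the two factors are independent given $t_{12}$, and they are centered by (B.2). Thus $\Xi_{12}-p(t_{12})\to0$. In the same way, $\Xi_{11}\to p(T')$.

*Cavity weights.* We may assume that $\|\mathbf A\|$, $\|\mathbf w\|/\sqrt N$ and the number of rows divided by $N$ are bounded. The complementary event is exponentially unlikely and contributes $o(1)$. All the covariances below are then bounded.

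To pass from $\mathcal Z_N'$ to $\mathcal Z_{N+1}$, add $\mathrm{Poisson}(\delta)$ rows and one coordinate. Expanding the square, the coordinate contributes asymptotically the weight

$$\sum_{u\in\mathcal A}\exp\beta\Bigl[hu-\frac{u^2}{2\gamma}-f(x^0+u)-\Pi(Q')-\Pi'(Q')(u^2-Q')\Bigr],$$

where $h$ has covariance $\Xi_{12}$.

To pass from $\mathcal Z'_N$ to $\mathcal Z_N$, add to $\mathbf A$ an independent matrix of variance $1/(\delta N(N+1))$. The weight is asymptotically $\exp\beta[h'-Q'/2\gamma]$, where $h'$ has covariance $\Xi_{12}R_{12}$. Its cascade value is $\frac12\int m\,d(pq)-Q'/2\gamma$.

Put $\theta=2\Pi'(Q')$, so that $\Pi(Q')=\theta^2/16L$. Apply A.2, and replace $\zeta$ by a finitely supported law at a cost of at most $1/L$. Bound the sum over $u$ below by its largest term. By (B.1) and (B.3), the limiting increment divided by $\beta$ is at least $-P_{\mathcal A}(Q',c,\theta)-\Pi(Q')-1/L$. Summing increments and using $\Pi\ge0$, we get

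$$\limsup_N\mathbb E\mathcal E_N\le P_{\mathcal A}(Q',c,\theta)+\frac{\theta^2}{16L}+\frac1L+\frac{\log|\mathcal A|}\beta. \tag{B.6}$$

*Removing the auxiliary parameters.* The Gibbs average of $\mathcal H/N+\Pi$ exceeds its minimum by at most $\beta^{-1}\log|\mathcal A|+o(1)$. Compare with a vector in $\{0,2\sqrt Q\}^N$ of squared norm $NQ+O(1)$. This gives $\Pi(Q')\le C$, uniformly in $\mathcal A,L,\beta$, so $Q'\to Q$ as $L\to\infty$.

Testing $P_{\mathcal A}$ with $U\equiv0$ and $U\equiv2\sqrt Q$ gives $P_{\mathcal A}\le C-|\theta|Q/4$. Since $\mathcal E_N\ge0$, (B.6) shows that $\theta$ stays bounded.

Let $\mathcal A$ increase to a dense set, with $L\to\infty$ and $\beta^{-1}\log|\mathcal A|\to0$. Along a subsequence, $\theta$ converges and $c$ converges pointwise on $[0,T)$, either to an order parameter or to zero. The functional $J$ converges at each $X$ that is measurable at a time before $T$ and has $X-x^0$ in one of the alphabets. Such $X$ are dense in $L^2(\mathcal F_T)$. So the upper limit of (B.6) is at most $P(Q,c,\theta)$.

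If the limit is $c=0$, then (3.2) gives $P(Q,0,\theta)\le P(Q,c_0,\theta)+O(c_0)$ for small constants $c_0>0$. In both cases $\limsup\mathbb E\mathcal E_N\le e_\infty(Q)$. Together with (B.5) and $\mathcal E_N\ge0$, this proves Proposition 1. ∎

## Appendix C: Proof of Proposition 2

*The RS equations.* For each $\tau\ge\sigma_0$, the equation $\gamma c+\delta^{-1}\mathbb P(|x^0+\tau Z|>1/c)=1$ has a unique solution $c$, which is continuous in $\tau$. The probability in it is below $\delta$. The bound on the Gaussian density then gives $c\le1/(\sigma_0(1-\delta))$.

Define $z_\delta>0$ by $\mathbb P(|Z|>z_\delta)=\delta$. As $\tau\to\infty$ we have $\liminf1/(c\tau)\ge z_\delta$, uniformly in $\gamma$. Hence

$$\limsup\mathbb E(X^*-x^0)^2/\tau^2\le\mathbb E(|Z|-z_\delta)_+^2<\delta .$$

So $\delta(\tau^2-\sigma_0^2)-\mathbb E(X^*-x^0)^2$ is positive beyond a bound independent of $\gamma$. It is negative at $\tau=\sigma_0$. This proves existence and boundedness.

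*The lower bound.* Put $s=c_*\tau$, and take $\gamma$ so small that $s/\sigma_0\le1/\gamma$. The constant $c=s/\sqrt T$ is then an RS order parameter. We have

$$\mathbb E(X_0-x^0)^2+\int_0^T\mathbb E(1-Y_t)^2dt=\mathbb E(X-x^0-B_T)^2 .$$

Since $g\ge0$, it follows that $P(Q,c,0)\ge\psi(\sqrt T)$, where

$$\psi(v)=\mathbb E\min_u\Bigl\{|x^0+u|+\frac{su^2}{2v}-sZu\Bigr\}+\frac{s\delta}2\Bigl(\frac{\sigma_0^2}v+v\Bigr)-\frac{\delta\gamma s^2}2 .$$

The function $u^2/v$ is jointly convex and $\sigma_0>0$, so $\psi$ is strictly convex. Equations (3.3) give $\psi'(\tau)=0$. Therefore $I$ shrinks to $Q_*$.

*The upper bound.* Put

$$X^\circ=\operatorname{soft}\bigl(x^0+\tau B_T/\sqrt T,\ 1/c_*\bigr).$$

First let $Q=Q_*$ and $g=0$. Then $X^\circ$ minimizes $J(Q_*,c_*,0;\cdot)$, with value $e_*$. Its integrand is $Y_t^\circ=\mathbb P(X^\circ\ne0\mid\mathcal F_t)$, and (3.3) gives

$$z^\circ(t):=\mathbb E(1-Y_t^\circ)^2-1+\delta-2\delta\gamma c_*=\mathbb E(Y^\circ_t)^2-\delta\le-\delta\varepsilon . \tag{C.1}$$

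Also $\delta\sigma_0^2+\mathbb E(X_0^\circ-x^0)^2+\int z^\circ=\delta\sigma_0^2+Q_*-\delta T=0$. Expanding (3.2) in $c$, we obtain

$$J(Q_*,c,\theta;X^\circ)=e_*+\frac12\int\bigl(c(t)-c(0)\bigr)z^\circ(t)\,dt-\frac{\delta\gamma}2\int(c-c_*)^2dt .$$

The middle term is nonpositive, because $c$ is nondecreasing. Restoring $g$ adds at most $\|g\|_\infty$. This completes (a).

For $Q\in I$, test with $x^0+\sqrt{Q/Q_*}\,(X^\circ-x^0)$. The $\theta$ term vanishes, and Brownian scaling gives

$$P(Q,c,\theta)\le e_*-\frac{\delta\gamma}2\int(c-c_*)^2dt+o(1).$$

So $c\to c_*$ in $L^2$, and by monotonicity at every interior point. Concavity gives $1/c(T/4)\le1/c(0)\le2/c(T/4)-1/c(T/2)$, so $c(0)\to c_*$ as well.

Finally, test with $X^\circ+\eta(X^\circ-x^0)\mathbf 1\{X^\circ\ne0\}$. The unperturbed functional at $(Q_*,c_*,0)$ is differentiable in $\eta$ at its minimum $\eta=0$, so its value is $e_*+o(\eta)$. The mean square error is $Q_*+2d\eta+O(\eta^2)$, where $d=\mathbb E[(X^\circ-x^0)^2;X^\circ\ne0]>0$. Give $\eta$ the sign opposite to $\theta$. Then $P\ge e_*$ forces $\limsup|\theta|\le o(\eta)/|\eta|$. Letting $\eta\to0$ proves (b). ∎

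## Appendix D: Proof of Proposition 3

The function $\Lambda$ is strictly decreasing on $(0,3)$, with $\Lambda(1)=1$. Also $\Lambda(\varphi)\ge\varphi^{-3}/2$ for $\varphi\le3/2$.

### D.1 One scale

We choose levels $1=\varphi_k>\varphi_{k-1}>\dots>\varphi_0>0$ and pairs $(\bar a_j,\bar\lambda_j)$ by downward induction. Suppose that $\varphi_j$ and $A_j=\sum_{i>j}\bar a_i$ are given, with $\Lambda(\varphi_j)>A_j$. This holds for $j=k$.

For $\varphi_{j-1}<\varphi_j$, the function

$$K_j(s)=\Lambda\bigl(\varphi_{j-1}+s(\varphi_j-\varphi_{j-1})\bigr)-A_j$$

is positive and strictly decreasing on $[0,1]$. There is a unique exponential $\bar a_je^{-\bar\lambda_js}$, with $\bar a_j,\bar\lambda_j>0$, that has the same mass and first moment. The Jacobian of these two moments in $(\bar a_j,\bar\lambda_j)$ is a nonzero multiple of a variance. Put $w_j(s)=K_j(s)-\bar a_je^{-\bar\lambda_js}$.

We claim that for small $\varphi_{j-1}$ the function $w_j$ has the sign pattern $+,-,+$ and is positive at both endpoints.

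Use the variable $x=s(\varphi_j-\varphi_{j-1})/\varphi_{j-1}$, and multiply by $\varphi_{j-1}^3/2$. The rescaled $K_j$ lies between $c_0(1+x)^{-3}$ and $(1+x)^{-3}$, with $c_0>0$ independent of $\varphi_{j-1}$. As $\varphi_{j-1}\to0$, it tends to $(1+x)^{-3}$ in $C^2$ on compact sets. By dominated convergence its mass and first moment both tend to $1/2$. The amplitude and rate of the rescaled exponential therefore tend to $1/2$ and $1$.

Consequently $w_j>0$ for $x\ge x_0$, with $x_0$ independent of $\varphi_{j-1}$. On $[0,x_0]$ the function $\log K_j$ is strictly convex, so $w_j$ has at most two zeros. Its two vanishing moments force two sign changes. This proves the claim.

Since $w_j(0)>0$, we have $\Lambda(\varphi_{j-1})>A_{j-1}$, and the induction continues. The function

$$W_j(s)=\int_0^s(s-s')\,w_j(s')\,ds'$$

vanishes with its derivative at $0$ and at $1$. It is convex, then concave, then convex, so it is positive on $(0,1)$.

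### D.2 Joining the scales

For large $L$, put $D_0=0$ and $D_j=L+\dots+L^j$. Let $\varphi^\circ$ interpolate linearly between the values $\varphi^\circ(D_j)=\varphi_j$, and let it equal $1$ beyond $D_k$. It is concave and has exactly $k$ kinks. Set $\omega_j^2=\lambda_j/L^j$ and

$$W^\circ(D)=\int_0^D(D-D')\bigl[\Lambda(\varphi^\circ(D'))-\xi(D')\bigr]dD' .$$

Write $D=D_{j-1}+sL^j$ on the $j$th interval, and let $L\to\infty$. The terms $i>j$ of $\xi$ tend uniformly to $a_i$, and the $j$th term tends uniformly to $a_je^{-\lambda_js}$. The terms $i<j$ are bounded and tend to zero uniformly away from $s=0$.

Consider the masses and first moments in $s$ of $(W^\circ)''$ on the $k$ intervals, as a map of $(a_j,\lambda_j)_{j\le k}$. This map converges locally uniformly to a smooth map that vanishes at $(\bar a_j,\bar\lambda_j)_{j\le k}$. The Jacobian there is block triangular and invertible. By Brouwer's theorem, the map has a zero for large $L$, and this zero tends to that point. With this choice, $W^\circ(D_j)=(W^\circ)'(D_j)=0$ for every $j$.

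We have $(W^\circ)''(0)\to w_1(0)>0$ and $(W^\circ)''(D_j)\to w_j(1)>0$. Since $\xi$ decreases, for $D\ge D_{j-1}$,

$$(W^\circ)''(D)\ge(W^\circ)''(D_{j-1})-\bigl[\Lambda(\varphi_{j-1})-\Lambda(\varphi^\circ(D))\bigr].$$

So $(W^\circ)''>0$ for $s\le s_0$ on each interval, with $s_0>0$ independent of $L$. The same bound gives $(W^\circ)''>0$ on $[D_k,\infty)$. Uniform convergence gives $(W^\circ)''>0$ near $s=1$. On the rest of the interval, $L^{-2j}W^\circ\to W_j>0$ uniformly.

Fix a large $L$. The $\omega_j$ are then distinct, and

$$W^\circ\ge0,\qquad\{W^\circ=0\}=\{D_0,\dots,D_k\},\qquad(W^\circ)''(D_j)>0 . \tag{D.1}$$

### D.3 Stability

Take any sequence of $\varrho$-solutions with $\varrho\to0$. It suffices to show that, along a subsequence, $\varphi$ eventually has exactly $k$ kinks.

*Step 1: $\varphi(0+)$ is bounded below.* Put $C_1=\xi(0)+1$. The claim is clear if $\Lambda(\varphi(0+))\le C_1$ or if $\varphi$ is constant. Otherwise $W>0$ just to the right of $0$, and $W$ has a first positive zero $d$. The function $\varphi$ is affine on $(0,d]$, so $\varphi(sd)\le\varphi(0+)+2s$ for $s\le1$. Therefore

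$$0=\frac{W(d)}{d^2}\ge\int_0^1(1-s)\Bigl[\frac1{2(\varphi(0+)+2s)^3}-C_1\Bigr]ds .$$

The integral diverges as $\varphi(0+)\to0$, which proves the claim. In particular, $W'(0)=0$ eventually.

*Step 2: compactness.* Eventually $W''\ge\frac12-\xi$, so $W(D)\ge D^2/4-D\int_0^\infty\xi$. All zeros of $W$, and hence the support of $\varphi''$, lie in a fixed bounded interval.

Along a subsequence, $\varphi\to\varphi^\infty$ locally uniformly on $(0,\infty)$, and $W\to W^\infty$ locally uniformly on $[0,\infty)$. In the limit, $\varphi^\infty=1$ for large $D$, and

$$(W^\infty)''=\Lambda(\varphi^\infty)-\xi,\qquad W^\infty(0)=(W^\infty)'(0)=0,\qquad W^\infty\ge0 .$$

Also $W^\infty=0$ on the support of $(\varphi^\infty)''$, since $\varphi^\infty$ is affine wherever $W^\infty>0$.

*Step 3: the limit is $\varphi^\circ$.* Let $n^\infty=-(\varphi^\infty)''$ and $n^\circ=-(\varphi^\circ)''$. For each of the two profiles, $1-\varphi(D)=\int(s-D)_+\,n(ds)$. Fubini's theorem gives

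$$\int_0^\infty\bigl[\Lambda(\varphi^\infty)-\Lambda(\varphi^\circ)\bigr](\varphi^\infty-\varphi^\circ)\,dD=\int W^\infty dn^\circ+\int W^\circ dn^\infty\ge0 .$$

Since $\Lambda$ is strictly decreasing, $\varphi^\infty=\varphi^\circ$. Hence $W^\infty=W^\circ$.

*Step 4: counting.* By (D.1), the zeros of $W$ eventually lie in small disjoint neighborhoods of $D_0,\dots,D_k$. On those of $D_1,\dots,D_k$, uniform convergence makes $W$ strictly convex. The same holds on $[0,d]$ for small fixed $d$, because there

$$W''\ge\Lambda(\varphi(d))-\xi(0)-\varrho\ \longrightarrow\ \Lambda(\varphi^\circ(d))-\xi(0)>0 .$$

A nonnegative strictly convex function has at most one zero. Near $0$ this zero is $0$ itself. So the support of $\varphi''$ has at most one point near each of $D_1,\dots,D_k$, and no other points. It has at least one near each, since the limit $\varphi^\circ$ is not affine there. ∎

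## Appendix E: Proof of Proposition 4

Fix $\gamma$ so small that Proposition 2 applies and $\kappa:=\|g''\|_\infty=c_*\sqrt\varepsilon\,\|G''\|_\infty\le c_*/4$. Below, $o(1)$ refers to $\ell\to0$ at this $\gamma$, uniformly over $Q\in I$ and over maximizers. The constants $C$, and those in $O(\cdot)$, depend only on $G$ and $\delta$. The constants $C_\gamma$ may also depend on $\gamma$ and the model, but not on $\ell$.

### E.1 Maximizers and their optimality conditions

Let $Q\in I$. Each supremum $e_j(Q)$ may be restricted to $P\ge e_*$. By Proposition 2 and Helly's theorem, this set of pairs $(c,\theta)$ is relatively compact under pointwise convergence on $[0,T)$. The function $P$ is upper semicontinuous, being an infimum of continuous functions, and each $j$RSB class is closed. So all the suprema are attained.

Let $(c,\theta)$ attain $e_\infty(Q)$. For small $\ell$, the functional $J$ is strongly convex in $X$, with modulus $c(0)+\theta-\kappa\ge c_*/2$. Its unique minimizer satisfies

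$$\Gamma+g'(X)+\theta(X-x^0)+c(0)(X_0-x^0)=\int_0^Tc(t)(1-Y_t)\,dB_t, \tag{E.1}$$

where $\Gamma$ is a subgradient of $|\cdot|$ at $X$. By strong convexity, $X$ and $\Gamma$ depend continuously in $L^2$ on $c$, under bounded pointwise convergence.

By Proposition 2, the pair $X^\circ$ and $\Gamma^\circ=c_*(x^0+\tau B_T/\sqrt T-X^\circ)$ satisfies (E.1) up to $o(1)$ in $L^2$. Strong convexity then gives

$$\|X-X^\circ\|_2+\|\Gamma-\Gamma^\circ\|_2=o(1). \tag{E.2}$$

Define

$$z(t)=\mathbb E(1-Y_t)^2-1+\delta-2\delta\gamma c(t),\qquad z_0=\delta\sigma_0^2+\mathbb E(X_0-x^0)^2 .$$

Continuity of the minimizer justifies the envelope theorem. The derivative of $P$ in a bounded direction $\dot\chi$ is

$$-\frac12\Bigl[c(0)^2z_0\,\dot\chi(0)+\int_0^Tc^2z\,\dot\chi\,dt\Bigr].$$

Put

$$V_0=c(0)^2z_0+\int_0^Tc^2z\,dt,\qquad V(s)=(T-s)V_0-\int_s^T(t-s)\,c(t)^2z(t)\,dt .$$

Varying $b$ gives $V_0\ge0$, with equality if $b>0$. Adding an atom at $s$ gives $V(s)\ge0$. Scaling $\nu$ gives $\int V\,d\nu=0$. Hence

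$$V\ge0,\qquad V=0\ \text{ on }\operatorname{supp}\nu . \tag{E.3}$$

By (E.2) and (C.1), $\int(z+\delta\varepsilon)_+\,dt=o(1)$. Therefore $V(s)\ge\frac12\delta\varepsilon c(0)^2(T-s)^2-o(1)$. So there is $\eta=o(1)$, which we take to be at least $\ell$, such that

$$\operatorname{supp}\nu\subset(T-\eta,T). \tag{E.4}$$

Let $S=\mathbf 1\{|x^0+B_{T-\eta}|>1/c_*\}$. It differs from $\mathbf 1\{X^\circ\ne0\}$ with probability $o(1)$. Also $|\Gamma^\circ|<1$ almost surely on $\{X^\circ=0\}$. By (E.2),

$$\mathbb ES=\rho_*+o(1),\qquad\pi:=\mathbb P(S=1,X=0)+\mathbb P(S=0,|\Gamma|=1)=o(1).$$

### E.2 A pointwise estimate for Y

We claim that for almost every $t\in[T-\eta,T]$,

$$
\begin{aligned}
\|(1-S)Y_t\|_2&\le C_\gamma(|\theta|+\sqrt\pi),\\
\bigl\|S\bigl(c(t)(1-Y_t)-\mathbb E[g''(X)\mid\mathcal F_t]\bigr)\bigr\|_2&\le Cc_*\varepsilon+C_\gamma(|\theta|+\sqrt\pi).
\end{aligned}\tag{E.5}
$$

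It suffices to prove this for nondecreasing step functions $c$ with values in $[c(0),1/\gamma]$, for which $J$ still makes sense. Indeed, under approximation by such functions, $X$ and $\Gamma$ converge in $L^2$. Along a subsequence, $Y_t$ converges for almost every $t$. The conditions defining $\pi$ are closed, so the upper limit of the approximating probabilities is at most $\pi$.

Let $c=c_i$ on $[t_i,t_{i+1})$ for $0\le i\le n$. Condition on $x^0$, and minimize backward from $F_{n+1}(x)=f(x)+\theta(x-x^0)^2/2$:

$$F_i(x)=\min_{\mathbb EX'=x}\mathbb E\Bigl[F_{i+1}(X')+\frac{c_i}2(X'-x-\Delta_iB)^2\Bigr],$$

where $\Delta_iB=B_{t_{i+1}}-B_{t_i}$. The minimizer is $X'=\operatorname{prox}_{F_{i+1}/c_i}(v+\Delta_iB)$, with $v$ chosen to give mean $x$, and $F_i'(x)=c_i(v-x)$. Differentiating in $v$ gives

$$\frac{c_i}{c_i+F_i''(x)}=\mathbb E\frac{c_i}{c_i+F_{i+1}''(X')},$$

with the convention $F''_{n+1}(0)=\infty$. In particular $F_i''\ge\theta-\kappa$ for all $i$, so every step is strongly convex. By Itô's formula, on the $i$th interval,

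$$Y_t=\mathbb E\Bigl[\frac{c_i}{c_i+F''_{i+1}(X_{t_{i+1}})}\Bigm|\mathcal F_t\Bigr].$$

Write $Y_t=c(t)/(c(t)+w_t)$. Then $w$ is continuous across the times $t_i$, and $1/(c_i+w_t)$ is a martingale on each interval. At the end, $w_T=\theta+g''(X)$ if $X\ne0$, and $w_T=\infty$ if $X=0$.

For $a\in[c(0),1/\gamma]$, the quantity $1/(a+w)$ is a convex function of $1/(c_i+w)$ when $a\le c_i$, and a concave one when $a\ge c_i$. So $1/(c(0)+w_t)$ is a submartingale, and $1/(\gamma^{-1}+w_t)$ is a supermartingale. It follows that $Y_t$ lies between the values at $a=c(0)$ and $a=1/\gamma$ of

$$\frac{c(t)}{c(t)+M_a},\qquad M_a=\Bigl(\mathbb E\Bigl[\frac1{a+w_T}\Bigm|\mathcal F_t\Bigr]\Bigr)^{-1}-a .$$

Both values are $C_\gamma$-Lipschitz functions of the conditional expectation. Replace $w_T$ by $\infty$ on $\{S=0\}$ and by $g''(X)$ on $\{S=1\}$. This changes them by at most $C_\gamma(|\theta|+\sqrt\pi)$ in $L^2$.

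After the replacement, both values vanish on $\{S=0\}$. On $\{S=1\}$,

$$M_a=\mathbb E[g''(X)\mid\mathcal F_t]+O(\kappa^2/c_*),\qquad c\Bigl(1-\frac c{c+M_a}\Bigr)=M_a+O(\kappa^2/c_*).$$

Since $\kappa^2/c_*=O(c_*\varepsilon)$, this proves (E.5).

### E.3 Averaging the cosines

For small $\ell$, (E.5) gives $\|S(1-Y_t)\|_2\le C\sqrt\varepsilon$. Put $L_0=\varepsilon^{-1/2}$ and $t'=T-L_0\ell^2$. Then $t'\ge T-\eta$ for small $\ell$. With $\tilde X=X_{t'}+B_T-B_{t'}$, the Itô isometry gives

$$\|S(X-\tilde X)\|_2\le C\varepsilon^{1/4}\ell .$$

Let $t=T-\ell^2D\ge T-\eta$. If $D\le L_0/2$, then

$$\mathbb E[G''(\tilde X/\ell)\mid\mathcal F_t]=\sum_j\sqrt{2a_j}\,e^{-\omega_j^2D/2}\cos\frac{\omega_j(X_{t'}+B_t-B_{t'})}\ell .$$

The frequencies are distinct, and $(B_t-B_{t'})/\ell$ has variance at least $L_0/2$. So the square of this sum has conditional mean $\xi(D)+O(e^{-L_0/C})$ given $\mathcal F_{t'}$. If $D>L_0/2$, then the conditional expectation and $\xi(D)$ are both $O(e^{-L_0/C})$. In either case,

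$$\mathbb E\bigl[S\,\mathbb E[G''(X/\ell)\mid\mathcal F_t]^2\bigr]=\rho_*\xi(D)+O(\varepsilon^{1/4})+o(1).$$

Combining this with (E.5) and $\rho_*=\delta(1-\varepsilon)$ gives

$$c(t)^2\,\mathbb E(1-Y_t)^2=c(t)^2(1-\rho_*)+\delta\varepsilon c_*^2\bigl[\xi(D)+O(\varepsilon^{1/4})\bigr]+o(1).$$

Put $\varphi(D)=c_*/c(t)$, so that $\gamma c(t)=\varepsilon/\varphi(D)$. Uniformly for almost every $D\in[0,\eta/\ell^2]$,

$$-\frac{c(t)^2z(t)}{\delta\varepsilon c_*^2}=\Lambda(\varphi(D))-\xi(D)+O(\varepsilon^{1/4})+o(1). \tag{E.6}$$

### E.4 Counting the steps

Set $\bar D=\eta/\ell^2\ge1/\ell$ and

$$W(D)=\frac{V(T-\ell^2D)}{\delta\varepsilon c_*^2\ell^4}.$$

We check the four conditions for a $\varrho$-solution.

1. By (3.1), $\varphi$ is nondecreasing and concave. By (E.4), it extends beyond $\bar D$ as the constant $c_*/c(0)=1+o(1)$.
2. $W''$ is the left side of (E.6).
3. $W(0)=0$, and $W'(0)$ is a positive multiple of $V_0\ge0$. It vanishes if $b>0$, that is, if $\varphi(0+)>\varepsilon$.
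4. This is (E.3).

Take $\varrho$ from Proposition 3. Choose $\gamma_0$ so that $\varepsilon$ and the term $O(\varepsilon^{1/4})$ are below $\varrho/2$ for all $\gamma<\gamma_0$. Then choose $\ell$ small. The pair $(\varphi,W)$ is a $\varrho$-solution, so $\nu$ consists of exactly $k$ atoms. Since $e_{k-1}(Q)$ is also attained,

$$e_{k-1}(Q)<e_k(Q)=e_\infty(Q)\qquad\text{for all }Q\in I .$$

Outside $I$, Proposition 2(a) gives $e_k(Q)\ge e_0(Q)>e_\infty(Q_*)$. Hence $E_k=E_\infty$.

At each maximizer, $J$ is coercive in $X$. So $P$ is continuous in $Q$ when $c$ is rescaled in time. It follows that $e_\infty$ is lower semicontinuous on the compact interval $I$, and it attains its minimum at some $\bar Q$. Then

$$E_{k-1}\le e_{k-1}(\bar Q)<e_\infty(\bar Q)=E_k .$$

Proposition 1 now gives $\mathcal E_N\to E_k$. Finally, outside any neighborhood of $I$, the bound $e_\infty(Q)\ge\psi(\sqrt T)$ exceeds $E_\infty$ by a fixed margin. The grid argument leading to (B.5) shows that $\|\hat{\mathbf x}-\mathbf x^0\|^2/N$ lies in that neighborhood with probability tending to one. ∎
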